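# A SHORT PROOF OF FREEDMAN'S THEOREM ON THE MAXIMUM OF SCALED MULTINOMIAL VARIABLES

Claude

*Autonomous unpublished manuscript*

Suppose multinomial counts are standardized, then weighted and shifted according to a profile with a single quadratic peak. Suppose too that the cell probabilities are small, and that the expected counts outgrow the cube of the logarithm of the number of cells. Freedman proved that the maximum is then attained at just one index, with high probability, and that its location and size are asymptotically independent, with normal and double-exponential limits. This note gives a short, self-contained proof. The cells are coupled to independent exponential clocks so that, with high probability, the maximum occurs at the first clock to ring. All the conclusions follow from this coupling. The argument also removes Freedman's upper bounds on the cell probabilities.

## 1. Introduction

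This section states the result, which is Theorem 1.24 of Freedman [6]. The coupling is constructed for Poisson counts in §2 and carried over to multinomial counts in §3, where the proof ends. Section 4 weakens the hypotheses.

At stage $n$, let $k_n$ balls be thrown independently into boxes labelled by the integers, with box $j$ having probability $p_{nj}$. Write $N_{nj}$ for the count in box $j$. Let $\varepsilon_n\to0$ be positive, and put $u_n=\sqrt{2\log(1/\varepsilon_n)}$. Given numbers $\alpha_{nj}\ge0$ and $\beta_{nj}$, set

$$
V_{nj}=\alpha_{nj}Z_{nj}+\beta_{nj}u_n,\qquad Z_{nj}=\frac{N_{nj}-k_np_{nj}}{\sqrt{k_np_{nj}}}.\tag{1.1}
$$

Fix a proper compact interval $I$ and centers $c_n$. Let $t_{nj}=\varepsilon_n(j-c_n)$ and $J_n=\{j:t_{nj}\in I\}$. The coefficients are subject to five conditions.

**(1.2)** Uniformly over $J_n$, $\ \alpha_{nj}=\alpha_n(t_{nj})+o(u_n^{-2})$ and $\beta_{nj}=\beta_n(t_{nj})+o(u_n^{-2})$.

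**(1.3)** The functions $\alpha_n\ge0$ and $\beta_n$ are continuous on $I$, with uniform limits $\alpha_\infty$ and $\beta_\infty$.

**(1.4)** For $1\le n\le\infty$, the sum $\alpha_n+\beta_n$ has exactly one maximizer $t_n$. This point is interior to $I$, $\ \alpha_n(t_n)>0$, and $t_n\to t_\infty$.

**(1.5)** There are numbers $\alpha_n',\alpha_n''$, with finite limits $\alpha_\infty',\alpha_\infty''$, such that
$$
\alpha_n(t_n+\tau)=\alpha_n(t_n)+\alpha_n'\tau+\tfrac12\alpha_n''\tau^2+o(\tau^2)
$$
as $\tau\to0$, uniformly in $n$. The same holds with $\beta$ in place of $\alpha$.

**(1.6)** $\alpha_\infty''+\beta_\infty''<0$. Define $\rho>0$ by $\rho^2=-(\alpha_\infty''+\beta_\infty'')/\alpha_\infty(t_\infty)$.

The probabilities are to satisfy, uniformly over $J_n$,

$$
p_{nj}\,(\log 1/\varepsilon_n)^2\to0,\tag{1.7}
$$

$$
k_np_{nj}\big/(\log 1/\varepsilon_n)^3\to\infty.\tag{1.8}
$$

All of these conditions are contained in the hypotheses of [6]; the last two come from its (1.17) and (1.19). That paper also requires $\limsup_n\sum_{j\in J_n}p_{nj}<1$, which is not needed here.

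Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and put

$$
w_n(x)=\Big(2\log\frac1{\varepsilon_n}-2\log\log\frac1{\varepsilon_n}+x\Big)^{1/2}.\tag{1.9}
$$

**THEOREM 1.10 (Freedman).** *Assume (1.2)–(1.8). With probability tending to one, $M_n=\max_{j\in J_n}V_{nj}$ is attained at exactly one index $L_n$. For all real $x$ and $y$,*

$$
P\Big\{\rho u_n[\varepsilon_n(L_n-c_n)-t_n]<y,\ \ M_n<\alpha_n(t_n)w_n(x)+\beta_n(t_n)u_n\Big\}
\longrightarrow\Phi(y)\exp\Big\{-\frac1{2\rho}e^{-x/2}\Big\}.
$$

First, a comment on the idea. Among independent exponential clocks, the identity of the first to ring is independent of the time at which it rings. The identity has probabilities proportional to the rates, and the time is exponential. Box $j$ will be given a clock $T_j$, with rates following a normal curve in $j$. The main step, Proposition 3.1, shows that with high probability the boxes reaching the level in the theorem are exactly those whose clocks ring before time $e^{-x/2}$. This accounts for both limit laws and for their independence. It also excludes ties, since one can look at a time between the first ring and the second.

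Next, a comparison with [6], which contains the only other proof of the full theorem known to me. There, the joint distribution of the maxima over two blocks is bounded above by an inequality of Mallows. It is bounded below by conditioning on the boxes one at a time, using Bernstein's inequality and estimates quoted from another paper. A further theorem recovers the location from the block maxima. Remote boxes need their own argument, and ties are excluded by local estimates for pairs of counts. None of these steps occurs below. What remains in common is the expansion of the coefficients at the peak, and the Riemann sum for the normal curve to which it leads. The other estimates use only Stirling's formula and Markov's inequality.

Finally, a comment on related work. A special case of the theorem, for histograms of sums, is in Diaconis and Freedman [4]. Double-exponential limits were obtained for identically distributed Poisson counts by Anderson, Coles and Hüsler [1], and for equiprobable multinomials by Bose, Dasgupta and Maulik [2]. Davydov and Rotar [3] use point processes to locate the maximum of independent, non-atomic variables with asymptotically proportional tails. Their tail condition is a relative of (2.8) below.

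The devices used here are all known, and the contribution is their arrangement. The property of exponential clocks is classical; on a logarithmic scale it is called the Gumbel-max trick. The quantile transformation is standard, as is Poissonization [8]. Gnedin, Janson and Malinovsky [7] combine Poissonization with a continuous interpolation of the counts, in a study of maxima for equiprobable boxes. Lemma 2.6 is the Poisson case of Cramér's moderate deviation theorem, proved here from a telescoping identity of de Moivre's type [5].

## 2. The Poisson case

Replace $V_{nj}$ by $[V_{nj}-\beta_n(t_n)u_n]/\alpha_n(t_n)$, and transform the coefficients accordingly. Since $\alpha_n(t_n)\to\alpha_\infty(t_\infty)>0$ and $\beta_n(t_n)\to\beta_\infty(t_\infty)$, the hypotheses and the value of $\rho$ are preserved. So it may be assumed that

$$
\alpha_n(t_n)=1,\qquad\beta_n(t_n)=0.\tag{2.1}
$$

*Notation.* Write $a_j,b_j$ for $\alpha_{nj},\beta_{nj}$, and drop $n$ from $\varepsilon,u,k,J,p_j,N_j,Z_j,V_j$. Throughout, $n$ is large, $j$ ranges over $J$, and estimates are uniform over the indicated $j$. The sign $\sim$ means that the ratio tends to one. Note that $|J|=O(1/\varepsilon)$ and $e^{-u^2/2}=\varepsilon$.

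Define

$$
s_j=\rho u(t_{nj}-t_n),\qquad h=\rho u\varepsilon,\qquad r_j=\frac{h\,\phi(s_j)}{2\rho},\qquad R=\sum_jr_j.\tag{2.2}
$$

The $s_j$ are $O(u)$ and form an arithmetic progression with step $h\to0$. Its ends tend to $-\infty$ and $+\infty$, because $t_\infty$ is interior to $I$. By convergence of Riemann sums,

$$
\max_jr_j\to0,\qquad R\to\frac1{2\rho},\qquad\frac1R\sum_{s_j<y}r_j\to\Phi(y).\tag{2.3}
$$

Let the $N_j^*$ be independent Poisson variables with means $kp_j$. Define $Z_j^*$ and $V_j^*$ from them as in (1.1).

To construct the clocks, take variables $\xi_j$ uniform on $(0,1)$, independent of each other and of everything else. On the event $\{N_j^*=i\}$, put
$$
U_j=P\{N_j^*>i\}+\xi_jP\{N_j^*=i\}.
$$
The $U_j$ are independent and uniform on $(0,1)$. Since $V_j^*$ is a nondecreasing function of $N_j^*$, for every real $w$,

$$
V_j^*>w\quad\text{iff}\quad U_j<P\{V_j^*>w\}.\tag{2.4}
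$$

Let $T_j=-r_j^{-1}\log(1-U_j)$. These variables are independent and exponential, with rates $r_j$.

**PROPOSITION 2.5.** *Fix $x$ and let $\theta=e^{-x/2}$. Let $w=w_n(x)+o(1/u)$ be non-random. With probability tending to one,*
$$
\{j:V_j^*>w\}=\{j:T_j<\theta\}.
$$

The proof uses one lemma on Poisson tails and one on the coefficients.

**LEMMA 2.6.** *Let $X$ be Poisson with mean $\lambda$, and let $Z=(X-\lambda)/\sqrt\lambda$. If $z\to\infty$ and $z^3/\sqrt\lambda\to0$, then $P\{Z>z\}\sim\phi(z)/z$.*

*Proof.* Let $f(i)=P\{X=i\}$, and let $m$ be the least integer exceeding $\lambda+z\sqrt\lambda$. Sum the identity $(i-\lambda)f(i)=if(i)-(i+1)f(i+1)$ over $i\ge m$, and apply Stirling's formula:
$$
H(z):=E\big[Z\,1_{\{Z>z\}}\big]=\frac{mf(m)}{\sqrt\lambda}\sim\frac1{\sqrt{2\pi}}\exp\Big\{m-\lambda-m\log\frac m\lambda\Big\}.
$$
The exponent is
$$
-\frac{(m-\lambda)^2}{2\lambda}+O\Big(\frac{(m-\lambda)^3}{\lambda^2}\Big)=-\frac{z^2}2+o(1).
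$$
Thus $H(z)\sim\phi(z)$. Likewise $H(z+1)\sim\phi(z+1)=o(\phi(z))$. The lemma now follows from
$$
\frac{H(z)-H(z+1)}{z+1}\le P\{Z>z\}\le\frac{H(z)}z.\qquad\square
$$

Condition (1.8) says that $u^3/\sqrt{kp_j}\to0$. So the lemma applies to $P\{Z_j^*>z_j\}$, uniformly in $j$, whenever the $z_j$ lie between two fixed positive multiples of $u$.

**LEMMA 2.7.** *There are positive constants $C$ and $\gamma$ such that, for large $n$:*

(a) $u|a_j-1|\le C(1+|s_j|)$ *for all $j$;*

(b) $u^2(1-a_j-b_j)=\tfrac12s_j^2+o(1)$ *for $|s_j|\le B$, where $B$ is any fixed number;*

(c) $u^2(1-a_j-b_j)\ge\gamma s_j^2$ *for $|s_j|\ge1$.*

*Proof.* The function $g_n=1-\alpha_n-\beta_n$ has its minimum, zero, at the interior point $t_n$. So its expansion there has no linear term. By (1.5) and (1.6),
$$
g_n(t_n+\tau)/\tau^2\to\rho^2/2\qquad\text{as }n\to\infty\text{ and }\tau\to0\text{ jointly}.
$$
Together with (1.2), this gives (b).

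This limit and (1.5) also supply positive constants $\delta,C_1,\gamma_1$ such that, for large $n$ and $|t-t_n|\le\delta$,
$$
|\alpha_n(t)-1|\le C_1|t-t_n|,\qquad g_n(t)\ge\gamma_1(t-t_n)^2.
$$
On the rest of $I$, we have $|t-t_\infty|\ge\delta/2$ for large $n$. There, by (1.3) and (1.4), $\alpha_n$ is bounded above and $g_n$ is bounded away from zero, uniformly in large $n$. As $I$ is bounded, both inequalities extend to all of $I$ after a change of constants. Now put $t=t_{nj}$ and use (1.2) to get (a) and (c). $\square$

*Note.* Since $s_j=O(u)$, part (a) shows that the $a_j$ are uniformly bounded.

*Proof of Proposition 2.5.* Let $q_j=P\{V_j^*>w\}$. By (2.4), the chance that $j$ belongs to just one of the two sets is
$$
|q_j-(1-e^{-\theta r_j})|\le|q_j-\theta r_j|+\theta^2r_j^2.
$$
By (2.3), $\sum_jr_j^2\to0$. So it is enough to show that

$$
\sum_j|q_j-\theta r_j|\to0.\tag{2.8}
$$

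From $w^2=u^2-2\log(u^2/2)+x+o(1)$, it follows that

$$
w\sim u,\qquad u(u-w)=O(\log u),\qquad\frac{\phi(w)}w\sim\frac{\theta h\,\phi(0)}{2\rho}.\tag{2.9}
$$

Rearranging the inequality $a_jZ_j^*+b_ju>w$ gives

$$
V_j^*>w\quad\text{iff}\quad a_ju(Z_j^*-w)>d_j,\tag{2.10}
$$

where
$$
d_j=u^2(1-a_j-b_j)+u(u-w)(a_j-1).
$$
The second term of $d_j$ is $o(1+|s_j|)$, by (2.9) and Lemma 2.7(a). Fix $B>1$.

Suppose first that $|s_j|\le B$. Then $a_j\to1$ and $d_j=\frac12s_j^2+o(1)$, by Lemma 2.7(a,b). So the event in (2.10) is $\{Z_j^*>z_j\}$, with $z_j=w+[\frac12s_j^2+o(1)]/u$. Here $z_j^2=w^2+s_j^2+o(1)$, and Lemma 2.6 gives
$$
q_j\sim\frac{\phi(w)}w\,e^{-s_j^2/2}\sim\theta r_j.
$$
As $R$ is bounded, these indices contribute $o(1)$ to (2.8).

Suppose next that $|s_j|>B$. Then $d_j\ge\frac12\gamma s_j^2>0$, by Lemma 2.7(c). The $a_j$ are nonnegative and bounded, so the event in (2.10) forces
$$
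Z_j^*>w+\kappa s_j^2/u,
$$
with a constant $\kappa>0$ not depending on $B$. (If $a_j=0$, the event is empty.) The level on the right is at least $w$ and is $O(u)$. Its square is at least $w^2+\kappa s_j^2$. By Lemma 2.6 and (2.9),
$$
q_j=O\big(he^{-\kappa s_j^2/2}\big),
$$
again with a constant not depending on $B$.

Consequently, the lim sup of the sum in (2.8) is at most a fixed multiple of
$$
\int_{|s|\ge B}\big(e^{-\kappa s^2/2}+e^{-s^2/2}\big)\,ds.
$$
Let $B\to\infty$. $\square$

## 3. The multinomial case

Continue throwing balls indefinitely. Let $K$ be Poisson with mean $k$, independent of the throws. Let $N_j$ be the count in box $j$ after $k$ throws, and $N_j^*$ the count after $K$ throws. The $N_j^*$ are independent Poisson variables with means $kp_j$, so the clocks $T_j$ may be built from them as in §2.

**PROPOSITION 3.1.** *Fix $x$ and let $\theta=e^{-x/2}$. With probability tending to one,*
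$$
\{j:V_j\ge w_n(x)\}=\{j:T_j<\theta\}.
$$

The dependence among the boxes is handled entirely by the next lemma.

**LEMMA 3.2.** *With probability tending to one,*
$$
|Z_j-Z_j^*|\le2\sqrt{up_j}+\frac{u^2}{\sqrt{kp_j}}\qquad\text{for all }j\in J.
$$

*Proof.* Given $K$, the variable $D_j=|N_j-N_j^*|$ is binomial with parameters $|K-k|$ and $p_j$. Hence
$$
E\big[e^{D_j}\mid K\big]=[1+(e-1)p_j]^{|K-k|}\le e^{2p_j|K-k|}.
$$
By Markov's inequality,
$$
P\{D_j>2p_j|K-k|+u^2\}\le e^{-u^2}=\varepsilon^2.
$$
The sum of these probabilities over $J$ is $O(\varepsilon)$. Also $P\{|K-k|>\sqrt{uk}\}\le1/u$, since $K$ has variance $k$. Outside these events, $D_j\le2p_j\sqrt{uk}+u^2$ for all $j$. Divide by $\sqrt{kp_j}$. $\square$

*Proof of Proposition 3.1.* By (1.7) and (1.8), the bound in Lemma 3.2 is $o(1/u)$. The $a_j$ are bounded, so there is a non-random $\eta=o(1/u)$ such that $\max_j|V_j-V_j^*|<\eta$ with probability tending to one. In that event,

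$$
\{j:V_j^*>w_n(x)+\eta\}\subset\{j:V_j\ge w_n(x)\}\subset\{j:V_j^*>w_n(x)-\eta\}.\tag{3.3}
$$

By Proposition 2.5, both outer sets equal $\{j:T_j<\theta\}$ with probability tending to one. $\square$

*Proof of Theorem 1.10.* Let $T=\min_jT_j$, attained at the almost surely unique index $W$. Let $T+G$ be the second smallest of the $T_j$. For $\theta,g\ge0$,

$$
\begin{aligned}
P\{W=j,\ T\ge\theta,\ G>g\}&=\int_\theta^\infty r_je^{-r_jt}\,e^{-(R-r_j)(t+g)}\,dt\\
&=\frac{r_j}R\,e^{-R\theta}\,e^{-(R-r_j)g}.
\end{aligned}\tag{3.4}
$$

In particular, $P\{T\ge\theta\}=e^{-R\theta}$ and $P\{G\le g\}\le Rg$.

Fix a positive integer $m$. With probability tending to one, the equality in Proposition 3.1 holds simultaneously for the $m^2$ values $\theta=1/m,2/m,\dots,m$. If also $T<m$ and $G>1/m$, one of these values lies strictly between $T$ and $T+G$. For that value, $\{j:T_j<\theta\}=\{W\}$. So $V_W$ reaches the corresponding level $w_n(-2\log\theta)$, and no other $V_j$ does. Since $R\to1/(2\rho)$,
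$$
\limsup_nP\{W\text{ is not the unique maximizer of }V_j\}\le e^{-m/(2\rho)}+\frac1{2\rho m}.
$$
As $m$ is arbitrary, with probability tending to one the maximizer $L_n$ is unique and equals $W$.

Now fix $x$ and $y$, and let $\theta=e^{-x/2}$. By Proposition 3.1, the events $\{M_n<w_n(x)\}$ and $\{T\ge\theta\}$ differ by an event of probability $o(1)$. So the probability in the theorem differs by $o(1)$ from
$$
P\{s_W<y,\ T\ge\theta\}=\Big(\frac1R\sum_{s_j<y}r_j\Big)e^{-R\theta},
$$
where (3.4) was used with $g=0$. By (2.3), this converges to $\Phi(y)e^{-\theta/(2\rho)}$. $\square$

## 4. A generalization

The coefficients entered the proof only through their sign condition $a_j\ge0$ and Lemma 2.7. Condition (1.7) was used only to obtain (3.3), and it can be dropped, because few boxes can have large probability.

For the next statement, let $\rho>0$ and real numbers $t_n$ be given, and define $s_j$ by (2.2). Let $J_n$ be intervals of integers over which $t_{nj}-t_n$ is uniformly bounded. Suppose that, for some fixed $\delta>0$, $J_n$ contains every $j$ with $|t_{nj}-t_n|<\delta$.

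**THEOREM 4.1.** *Let $V_j=a_jZ_j+b_ju$ for $j\in J_n$, where $a_j\ge0$ and $b_j$ satisfy (a)–(c) of Lemma 2.7. Assume (1.8). With probability tending to one, $V_j$ has a unique maximizer $L$, and*
$$
P\{s_L<y,\ V_L<w_n(x)\}\longrightarrow\Phi(y)\exp\Big\{-\frac1{2\rho}e^{-x/2}\Big\}.
$$
*In particular, Theorem 1.10 holds without (1.7).*

*Proof.* Only Proposition 3.1 has to be re-examined. Call $j$ *heavy* if $p_j>u^{-4}$. For the other indices, the bound in Lemma 3.2 is still $o(1/u)$, so the argument at (3.3) applies to them. It remains to show that, with probability tending to one, neither set in Proposition 3.1 contains a heavy index.

There are at most $u^4$ heavy indices. The chance that one of them has $T_j<\theta$ is therefore $O(u^4h)=o(1)$. By Lemma 2.6, the chance that one of them has $Z_j^*>u/4$ is $O(u^4e^{-u^2/32})=o(1)$. The bound in Lemma 3.2 is always $O(\sqrt u)$. So, with probability tending to one, every heavy index has $Z_j\le u/2$, and hence
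$$
V_j/u\le1-\big[(1-a_j-b_j)+\tfrac12a_j\big].
$$

If $a_j\ge\frac12$, the bracket is at least $\frac14-o(1)$, by (b) and (c). If $a_j<\frac12$, then (a) gives $|s_j|\ge u/(3C)$ for large $n$, and the bracket is at least $\gamma/(9C^2)$ by (c). Since $w_n(x)/u\to1$, no heavy $V_j$ reaches $w_n(x)$. $\square$
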